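# Optimal Sample Complexity for Model-Based Exploration under Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

The $L_1$-Coverage objective of Amortila, Foster and Krishnamurthy (2024) measures how well a mixture of policies explores an MDP. Their algorithm reaches objective value $12HC$ at scale $\varepsilon$ after $\widetilde O(H^8C^3\beta/\varepsilon^4)$ episodes. Here $H$ is the horizon, $C$ is the $L_\infty$-Coverability, and $\beta$ is the error of an offline estimation oracle, roughly $\log|\mathcal M|$ for maximum likelihood. We obtain the optimal rate from the same oracle.

1. *Optimal policy covers.* For every $K\ge 2C$, value $K$ can be reached in $O(HC\beta/(K\varepsilon)^2)$ episodes. For $2C\le K\le 12HC$ we prove a lower bound that matches in every parameter, up to logarithms.
2. *Ordinary planning and $L_1$-Coverability.* Value $O(HC)$ can be reached in $O(H\beta/(C\varepsilon^2))$ episodes using plug-in covers and reward-driven planning. The same sample bound holds under $L_1$-Coverability, where the previous rate was $\varepsilon^{-6}$.
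3. *Optimal reward-free learning.* All rewards can be optimized to accuracy $\zeta$ after $\widetilde O(HC\beta/\zeta^2)$ episodes. This is tight even for a single known reward.

## 1 Introduction

In large state spaces, one would like to explore by alternating two routine operations: fitting a model to past data, and planning in the fitted model. Amortila, Foster and Krishnamurthy (2024), henceforth AFK, showed that this is possible in MDPs with low coverability (Xie et al., 2023). Their algorithm CODEX repeatedly executes a *plug-in cover*, that is, a policy mixture with small $L_1$-Coverage in the current estimate.

An offline estimator is accurate on past policies, whereas the analysis of CODEX needs accuracy on the next policy. Converting one guarantee into the other turns a rate of $\varepsilon^{-2}$ into $\varepsilon^{-4}$ or $\varepsilon^{-6}$. AFK ask whether this loss can be removed. Their guarantee also exceeds the coverability by a factor of $12H$.

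We avoid the conversion. Our algorithms stop each trajectory, for accounting purposes only, when it leaves the region that the data supports. The fitted model predicts these stopped trajectories accurately, even for policies that have never been executed.

**Contributions.** The table compares our results with the main theorems of AFK, omitting constants and logarithms in the last column. Notation is defined in Section 2.

| Result | Assumption | Objective value | Episodes |
|---|---|---|---|
| AFK, Theorem 5.1 | $C_\infty^M\le C$ for all $M\in\mathcal M$ | $12HC$ | $H^8C^3\beta/\varepsilon^4$ |
| Corollary 4.1 | $C_\infty^{M^\star}\le C$ | $12HC$ | $\beta/(HC\varepsilon^2)$ |
| Theorem 4.1 | $C_\infty^{M^\star}\le C$ | optimum $+\,\alpha C$ | $H\beta/(\alpha^6C\varepsilon^2)$ |
| AFK, Theorem 5.2 | $\mathsf{Cov}^M_\varepsilon\le C$ for all $M\in\mathcal M$ | $12HC$ | $H^{12}(\mathsf{Cov}^{M^\star}_0)^4\beta/\varepsilon^6$ |
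| Theorem 4.2 | same as previous row | $O(HC)$ | $H\beta/(C\varepsilon^2)$ |

Our bounds decrease with $C$ because the requested objective value grows with $C$. The last row does not involve $\mathsf{Cov}_0^{M^\star}$, which can be infinite when $\mathsf{Cov}_\varepsilon^{M^\star}$ is constant.

For downstream policy optimization, Theorem 4.3 replaces AFK's $\widetilde O(H^8C^3\beta/\zeta^4)$ by the optimal $\widetilde O(HC\beta/\zeta^2)$.

**Paper organization.** Section 2 gives the setting, and Section 3 develops stopped trajectories. Section 4 presents the algorithms and their guarantees, and Section 5 gives lower bounds. Related work and all proofs are in the appendix.

## 2 Online Reinforcement Learning and $L_1$-Coverage

An MDP $M$ has countable state and action spaces $\mathcal X,\mathcal A$, horizon $H$, initial law $P_0^M$, and transition kernels $P_h^M$. Fix any class $\Pi$ of randomized Markov policies. We write $M(\pi)$ for the law of a trajectory and $d_h^{M,\pi}$ for the law of $(x_h,a_h)$. For a finite measure $p$ on $\Pi$, set $d_h^{M,p}=\int d_h^{M,\pi}\,p(d\pi)$.

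**Additional notation.** For nonnegative functions on a countable set, let $|\nu|=\sum\nu$, $\nu(g)=\sum\nu g$, and $\nu(U)=\sum_U\nu$. Let $D_{\mathsf H}^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$. The minimum $\wedge$, the positive part $(\cdot)_+$, and inequalities are pointwise. We take $0/0=0$, and $O(\cdot)$ hides only absolute constants.

**The objective.** For $\varepsilon\in(0,1]$, define
$$\psi_\varepsilon(d,\mu)=\sum\frac{d^2}{\mu+\varepsilon d},\qquad \Psi^M_{h,\varepsilon}(p)=\sup_{\pi\in\Pi}\psi_\varepsilon(d_h^{M,\pi},d_h^{M,p}),\qquad \mathsf{Cov}^M_{h,\varepsilon}=\inf_{p\in\Delta(\Pi)}\Psi^M_{h,\varepsilon}(p).$$
The function $\Psi$ is AFK's $L_1$-Coverage, and $\mathsf{Cov}_\varepsilon^M=\max_h\mathsf{Cov}^M_{h,\varepsilon}$ is $L_1$-Coverability. Always $\Psi_{h,\varepsilon}\le1/\varepsilon$, and
$$\Psi_{h,\varepsilon'}\le\Psi_{h,\varepsilon}\le(\varepsilon'/\varepsilon)\Psi_{h,\varepsilon'}\qquad\text{for }\varepsilon\le\varepsilon'.\tag{1}$$

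$L_\infty$-Coverability and pushforward coverability can be written as
$$C_\infty^M=\max_h\sum_{x,a}\sup_{\pi\in\Pi}d_h^{M,\pi}(x,a),\qquad C^M_{\mathsf{push}}=\max_h\sum_{x'}\sup_{x,a}P_h^M(x'\mid x,a).$$
AFK (Proposition 3.2) prove that $\mathsf{Cov}^M_{h,\varepsilon}\le C_\infty^M$.

**Estimation oracle.** In episode $i$ the learner chooses $p^i$, draws $\pi^i\sim p^i$, and observes a trajectory from $M^\star(\pi^i)$. The unknown $M^\star$ lies in a known class $\mathcal M$. We use AFK's oracle assumption throughout.

**Assumption 2.1.** For an episode budget $T$ and confidence $\delta$, there is a known $\beta\ge1$ with the following property. With probability at least $1-\delta$, for every $t\le T$, the estimate $\widehat M\in\mathcal M$ computed from episodes $i<t$ satisfies
$$\sum_{i<t}\mathbb E_{\pi\sim p^i}\,D_{\mathsf H}^2\big(\widehat M(\pi),M^\star(\pi)\big)\le\beta.$$

For finite $\mathcal M$, maximum likelihood achieves $\beta=O(\log(|\mathcal M|T/\delta))$. All our upper bounds hold on the event in Assumption 2.1, provided $T$ exceeds the stated number of episodes.

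## 3 Probes and Leakage

Let $\mathcal Y=[H]\times\mathcal X\times\mathcal A$ and $y_h=(h,x_h,a_h)$. We regard $d_h^{M,\pi}$ as a function on $\mathcal Y$ supported on layer $h$.

**Probes.** A *probe* is a pair $u=(\pi,k)$ with $\pi\in\Pi$ and $k:\mathcal Y\to[0,1]$. It follows $\pi$ and stops at $y_h$ with probability $k(y_h)$, using independent coins. Let $\tau\in[H]\cup\{\infty\}$ be its stopping time. For $y$ in layer $h$, define the arriving, stopping and surviving masses
$$f^{M,u}(y)=\mathbb P^{M,\pi}[y_h=y,\ \tau\ge h],\qquad \kappa^{M,u}=kf^{M,u},\qquad s^{M,u}=(1-k)f^{M,u}.$$
Thus $|\kappa^{M,u}|=\mathbb P[\tau<\infty]$.

For $b:\mathcal Y\to\mathbb R_+$, let $\mathrm{clip}^M(\pi,b)$ be the probe defined layer by layer by $s=f\wedge b$, with $k=0$ wherever $f\le b$. This is a form of the recursive clipping of Huang et al. (2023).

The arriving mass in layer $h+1$ is increasing in the surviving mass in layer $h$. By induction, among probes for $\pi$ with $s\le b$, the clip has the largest $f$ and $s$ and the smallest stopping probability.

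**Designs.** A *design* $\Lambda$ is a finite measure on probes, with total weight $|\Lambda|$. Set $\kappa^{M,\Lambda}=\int\kappa^{M,u}\,\Lambda(du)$. For $p\in\Delta(\Pi)$, let $\langle p,h\rangle$ be the design that draws $\pi\sim p$ and stops exactly at layer $h$. We omit the model superscript for $M^\star$ and use a hat for the current estimate $\widehat M$.

Our algorithms maintain a design $\Lambda$ and fix a precision $\xi\in(0,1]$. To **add** a design $\Lambda_0$ of weight at least one means:

1. Replace $\Lambda$ by $\Lambda+\Lambda_0$.
2. Run $\lceil600\beta|\Lambda_0|/\xi\rceil$ complete episodes, with policies drawn from $\Lambda_0/|\Lambda_0|$.
3. Refit $\widehat M$ on all data.

A single probe is added with weight one. Every run begins by adding an arbitrary probe. The number of episodes is then $O(\beta|\Lambda|/\xi)$, and Assumption 2.1 gives the invariant
$$|\Lambda|\ge1,\qquad\int D_{\mathsf H}^2\big(\widehat M(\pi),M^\star(\pi)\big)\,\Lambda(du)\le\xi/600.\tag{2}$$

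**Leakage.** A probe is *safe* if $s^u\le\kappa^\Lambda$. It is *trusted* if $\hat s^u\le8\hat\kappa^\Lambda$, which the learner can check. The *leakage* of the design is
$$\mathsf{Leak}(\Lambda)=\sup_{\pi\in\Pi}\big|\kappa^{\mathrm{clip}(\pi,\kappa^\Lambda)}\big|.$$
As $\Lambda$ grows, safe probes remain safe and leakage cannot increase.

**Lemma 3.1 (Accuracy on stopped trajectories).** *Under (2):*

*(a) $D_{\mathsf H}^2(\kappa^{\Lambda'},\hat\kappa^{\Lambda'})\le\xi$ for every design $\Lambda'\le\Lambda$.*

*(b) $D_{\mathsf H}^2(\kappa^u,\hat\kappa^u)\le\xi$ for every safe or trusted probe $u$.*

*(c) $\sup_{\pi\in\Pi}D_{\mathsf H}^2(\widehat M(\pi),M^\star(\pi))\le3\,\mathsf{Leak}(\Lambda)+3\xi$.*

No factor of $H$ appears, because each executed trajectory is credited with at most one point of $\mathcal Y$.

**Lemma 3.2 (Changing the model).** *Assume (2), and let $(M,M',\lambda)$ be $(M^\star,\widehat M,1)$ or $(\widehat M,M^\star,1/8)$. If $s^{M,u}\le\lambda\kappa^{M,\Lambda}$, then some probe $u'$ with the same policy satisfies $s^{M',u'}\le8\lambda\kappa^{M',\Lambda}$. In either model, $u$ and $u'$ can be coupled so that their stopping times differ with probability at most $12\xi$.*

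## 4 Model-Based Exploration via Probes

### 4.1 Algorithm

We first reduce leakage, using Sweep or Climb, and then repair a plug-in cover for each layer. Define the gain $\Gamma(\nu,\Delta)=|\nu\wedge\Delta_+|$. It is the amount by which $\nu$ reduces a deficit:
$$|(b-w)_+|-|(b-w-\nu)_+|=\Gamma(\nu,b-w).\tag{3}$$

**Algorithm 1: Sweep$(m)$.** Repeat:

1. Find $\pi\in\Pi$ maximizing $|\hat\kappa^u|$ to within $m$, where $u=\mathrm{clip}^{\widehat M}(\pi,\hat\kappa^\Lambda/8)$.
2. If $|\hat\kappa^u|\le m$, return. Otherwise add $u$.

**Algorithm 2: Fill$(b,\Lambda_0,m)$.** The target $b$ stays fixed while $\widehat M$ changes.

1. Add $\Lambda_0$ and set $\Lambda'=\Lambda_0$.
2. While some trusted probe $u$ has $\Gamma(\hat\kappa^u,b-\hat\kappa^{\Lambda'})>m$, add $u$ and also include it in $\Lambda'$.
3. Return $\Lambda'$.

The *planner version* of Fill replaces step 2 by the following loop.

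- (i) Let $U=\{\hat\kappa^{\Lambda'}<b\}$. Find $\pi$ maximizing the probability of visiting $U$ in $\widehat M$, to within $m/2$. Exit if its probability is at most $m/2$.
- (ii) Let $u_0=\mathrm{clip}^{\widehat M}(\pi,\hat\kappa^\Lambda/8)$. If $|\hat\kappa^{u_0}|>m/4$, add $u_0$ and leave $\Lambda'$ unchanged.
- (iii) Otherwise, let $u$ be $u_0$ with $k$ set to $1$ on $U$. Add $u$ and include it in $\Lambda'$.

Step (i) is ordinary reward-driven planning: entering $U$ pays one unit and ends the episode.

**Algorithm 3: Climb$(C,\varepsilon_0,\eta)$.** For each $\ell=1,\frac12,\frac14,\dots$ with $\ell>\eta$, set $\gamma=64HC/\ell$ and repeat the following phase $4H$ times.

1. For each $h$, find $\hat p_h$ with $\Psi^{\widehat M}_{h,\varepsilon_0}(\hat p_h)\le C$.
2. Call Fill$\big(\gamma\sum_h\hat d_h^{\hat p_h},\ 4\gamma\sum_h\langle\hat p_h,h\rangle,\ \ell/32\big)$.

**Algorithm 4: Repair$(C,\varepsilon,\alpha,\eta)$.** Set $W=1/\varepsilon+C/\eta$. For each $h\in[H]$:

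1. Compute a plug-in cover $\hat p$ for layer $h$ of the current $\widehat M$.
2. Let $\Lambda'=\text{Fill}\big(W\hat d_h^{\hat p}/(1+\alpha)^2,\ W\langle\hat p,h\rangle,\ \eta/\alpha^2\big)$.
3. Output $p_h$, the law of the policy under $\Lambda'/|\Lambda'|$.

### 4.2 Main Results

Parameter settings are given in the proofs.

**Theorem 4.1 (Guarantee under $L_\infty$-Coverability).** *Let $C\ge C_\infty^{M^\star}$, $\varepsilon\in(0,1/C]$ and $\alpha\in(0,1]$ be given. With probability at least $1-\delta$, Sweep followed by Repair uses*
$$O\Big(\frac{H\beta}{\alpha^6C\varepsilon^2}\Big)$$
*episodes and $O(H/(\alpha^3\varepsilon))$ estimation calls, and returns $p_1,\dots,p_H\in\Delta(\Pi)$ with*
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le\mathsf{Cov}^{M^\star}_{h,\varepsilon}+\alpha C\le(1+\alpha)C\qquad\text{for all }h.$$

**Corollary 4.1.** *If $C\ge C_\infty^{M^\star}$ and $2C\le K\le1/\varepsilon$, then $O(HC\beta/(K\varepsilon)^2)$ episodes suffice to obtain $\max_h\Psi^{M^\star}_{h,\varepsilon}(p_h)\le K$ with probability at least $1-\delta$.*

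These results place no coverability condition on the other models in $\mathcal M$. The next result follows AFK in assuming that the plug-in problem is feasible throughout $\mathcal M$.

**Theorem 4.2 (Guarantee from plug-in covers).** *Let $C\ge1$ and $0<\varepsilon_0\le\varepsilon\le1$. Suppose that for every $M\in\mathcal M$ and $h$ we can find $p$ with $\Psi^M_{h,\varepsilon_0}(p)\le C$. With probability at least $1-\delta$, Climb followed by Repair uses $O(H\beta/(C\varepsilon_0^2))$ episodes and returns covers with*
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le2C+O(HC\varepsilon_0/\varepsilon)\qquad\text{for all }h.$$
*If also $C_\infty^{M^\star}\le C$, the same holds with the planner version of Fill.*

Taking $\varepsilon_0=\varepsilon$ gives the last row of the table. Under the hypothesis of AFK's Theorem 5.1, every $\varepsilon_0$ is allowed. The planner version then reaches value $3HC$ in $O(H\beta/(C\varepsilon^2))$ episodes, or value $3C$ in $O(H^3\beta/(C\varepsilon^2))$ episodes.

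**Application to downstream policy optimization.** Running Sweep at several thresholds yields a model that is accurate for all policies.

**Theorem 4.3 (Reward-free learning).** *Let $C\ge C_\infty^{M^\star}$ and $\zeta\in(0,1/2]$. After*
$$O\big(HC\beta\,\zeta^{-2}\log^3(1/\zeta)\big)$$
*episodes, one obtains $\widehat M$ with $\sup_{\pi\in\Pi}D_{\mathsf{TV}}(\widehat M(\pi),M^\star(\pi))\le\zeta$, with probability at least $1-\delta$. Hence planning in $\widehat M$ is $2\zeta$-optimal within $\Pi$ for every reward whose total lies in $[0,1]$ on all trajectories.*

*If $C\ge|\mathcal A|C^{M^\star}_{\mathsf{push}}$, the only optimization required is $O(HC/\zeta)$ calls to the estimator and to a reward-driven planner.*

Low-Rank MDPs of dimension $d$ have $C_{\mathsf{push}}\le d$ (see AFK, Section 4.2). For them, maximum likelihood and ordinary planning therefore give $\widetilde O(Hd|\mathcal A|\log(|\mathcal M|/\delta)/\zeta^2)$ episodes.

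**Computation.** Apart from estimation, every optimization takes place in one known model. Like AFK's planners, our algorithms evaluate occupancies in that model, here with stopping. The planner version of Theorem 4.2 needs only AFK's plug-in solver and reward-driven planning. The general searches in Sweep and Fill are nonlinear in the occupancy, and we do not claim that they are tractable.

**Overview of proof.** By Lemma 3.1(b), a probe that appears to find new mass in $\widehat M$ also finds new mass in $M^\star$. Coverability limits the total available mass to $O(HC)$. Leakage therefore falls to $\eta$ after $O(HC/\eta)$ probes, each costing $O(\beta/\eta)$ episodes.

For $\eta\approx C\varepsilon$, a plug-in cover may still fail, because it can rely on visits of probability much smaller than $\eta$. However, its *predicted* occupancy is a valid target, and its true occupancy misses only $O(\eta)$ of that target. Fill replaces the part of the missing mass that matters with $O(1/\varepsilon)$ probes.

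## 5 Lower Bounds

The following bounds apply to all algorithms, regardless of computation or oracle access.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds for all integers $H\ge2$, $N\ge1$ and all $C\ge2$, $\zeta\in(0,c]$. There exist $\Pi$ and $\mathcal M$, with $C_\infty^M\le C$ for all $M\in\mathcal M$ and $\log|\mathcal M|\le N\log(HC/\zeta)$, for which any algorithm using at most $cHCN/\zeta^2$ episodes fails at each task below with probability at least $1/2$ on some $M^\star\in\mathcal M$.*

*(a) Return $p$ with $\Psi^{M^\star}_{H,\varepsilon}(p)\le K$, where $C\le K\le12HC$ and $K\varepsilon=\zeta$.*

*(b) Return a $\zeta$-optimal policy for one fixed, known reward.*

Thus Corollary 4.1, for $K\le 12HC$, and Theorem 4.3 are minimax optimal up to logarithms.

Theorem 4.1 removes the approximation factor $H$. If only $\mathsf{Cov}_\varepsilon$ is bounded, as in Theorem 4.2 with $\varepsilon_0=\varepsilon$, this factor cannot be removed with polynomially many episodes.

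**Proposition 5.1.** *Let $H,A\ge2$ and $\varepsilon\le1/(2H)$. There exist $\Pi$ and $\mathcal M$, with $\log|\mathcal M|\le H\log A$ and $\mathsf{Cov}_\varepsilon^M\le4$ for all $M\in\mathcal M$, such that the following holds. Any algorithm using at most $A\varepsilon/2-1$ episodes returns $p$ with $\Psi^{M^\star}_{H,\varepsilon}(p)\ge(H-1)/2$, with probability at least $1/2$, on some $M^\star\in\mathcal M$.*

## 6 Discussion and Open Problems

Offline estimation suffices for minimax-optimal model-based exploration under $L_\infty$-Coverability. We leave three questions open.

- Can reward-driven planning attain the rate of Corollary 4.1 in general? Theorem 4.2 is within a factor $H^2$ of it.
- What is the optimal dependence on $H$ under $L_1$-Coverability, and on $\alpha$ in Theorem 4.1?
- Are comparable rates possible with model-free function approximation?

## A Additional Related Work

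**Coverability.** Xie et al. (2023) obtain $\widetilde O(H^2C\log|\mathcal F|/\zeta^2)$ episodes for a single reward, using global optimism over a Bellman-complete value class $\mathcal F$. Our potential argument uses their description of coverability as cumulative reachability. Liu et al. (2023) study averaged variants of coverability.

Given a proper *online* estimator with error $\beta$, AFK's general theorem reaches value $12HC$ in $O(H\beta/(C\varepsilon^2))$ episodes. They note that such estimators are known only for special classes. Theorem 4.2 obtains this rate from an offline estimator, and Corollary 4.1 improves it by $H^2$.

**Offline oracles.** Foster et al. (2024) study the conversion from offline to online estimation. Qian et al. (2024) use trusted occupancy measures to work directly with offline oracles in layerwise tabular problems. Hu et al. (2026) obtain $\sqrt T$ regret for tabular MDPs and $T^{3/4}$ regret for linear MDPs, with far fewer oracle calls than we use. Qin and Zhang (2026) treat contextual bandits. For Low-Rank MDPs, the reward-free bounds of Agarwal et al. (2020) and Cheng et al. (2023) have higher degree in $d$ and $|\mathcal A|$ than Theorem 4.3.

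**Borrowed techniques.** Planning to leave a known region goes back to Kearns and Singh (2002). Clipped and truncated occupancies appear in Huang et al. (2023), Mhammedi et al. (2023), and AFK's model-free analysis. Al-Marjani et al. (2023) fill prescribed visitation targets in tabular MDPs. Wagenmaker et al. (2022) explore at geometrically decreasing reachability levels. Our lower bound uses independent contexts, as in Agarwal et al. (2012).

## B Technical Tools

We use data processing, the inequality $D_{\mathsf{TV}}\le D_{\mathsf H}$, and subadditivity of $D_{\mathsf H}^2$ under sums and mixtures of measures.

**Lemma B.1.** *Let $D_{\mathsf H}^2(\nu,\nu')\le\xi$ and $\alpha\in(0,1]$.*

*(a) $\nu\le(1+\alpha)\nu'+r$ for some $r\ge0$ with $|r|\le2\xi/\alpha$.*

*(b) $\nu(\{\nu>4\nu'\})\le4\xi$.*

*(c) If also $D_{\mathsf H}^2(w,w')\le\xi$, then for all $b\ge0$,*
$$\Gamma(\nu,b-w)\le2\Gamma(\nu',(1+\alpha)b-w')+4\xi/\alpha.$$

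**Proof.** For (a), take $r=(1+1/\alpha)(\sqrt\nu-\sqrt{\nu'})^2$. For (b), on the given set we have $\nu\le4(\sqrt\nu-\sqrt{\nu'})^2$.

For (c), part (a) gives $\nu\le2\nu'+r_1$ and $w'\le(1+\alpha)w+r_2$, with $|r_1|+|r_2|\le4\xi/\alpha$. The second inequality implies $(b-w)_+\le((1+\alpha)b-w')_++r_2$. Take the pointwise minimum and sum. ∎

**Lemma B.2 (Foster et al., 2021; restated by AFK).** *For two laws $P,Q$ of $(X,Y)$, we have $\mathbb E_{X\sim P}D_{\mathsf H}^2(P_{Y|X},Q_{Y|X})\le4D_{\mathsf H}^2(P,Q)$.*

The next chain rule is known (Jayram, 2009; Foster et al., 2024). We include a short proof with a weaker constant.

**Lemma B.3.** *Let $P,Q$ be laws of a discrete sequence $Z_1,\dots,Z_n$, with conditional laws $P_i,Q_i$ given the past. Put $g_i=D_{\mathsf H}^2(P_i,Q_i)$. Then $D_{\mathsf H}^2(P,Q)\le18\,\mathbb E_P\sum_ig_i$.*

**Proof.** Under $P$, let $X_i=\sqrt{Q_i(Z_i)/P_i(Z_i)}$ and $L_i=X_1\cdots X_i$. Given the past, $\mathbb EX_i=1-g_i/2$ and $\mathbb E(X_i-1)^2\le g_i$.

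Define $\phi$ by $\phi(1)=0$, with derivative $-1$ on $[0,1]$, $x-2$ on $[1,2]$, and $0$ afterwards. Then $\phi(x)\ge1-x$ and $\phi\in[-\frac12,1]$. Also $|x\phi'(x)|\le1$, and $\phi'$ is $1$-Lipschitz.

For $x\le4$, Taylor's inequality gives $\mathbb E\phi(xX_i)-\phi(x)\le g_i/2+8g_i$. For $x>4$, the same difference is at most $\frac32\mathbb P[X_i<\frac12]\le6g_i$. Summing over $i$,
$$D_{\mathsf H}^2(P,Q)=2\mathbb E[1-L_n]\le2\mathbb E\phi(L_n)\le18\,\mathbb E\sum_ig_i.\qquad∎$$

**Lemma B.4.** *The function $\psi=\psi_\varepsilon$ is nonincreasing in its second argument and satisfies the following.*

*(a) $\psi(d,\mu/\lambda)\le\lambda\psi(d,\mu)$ for $\lambda\ge1$.*

*(b) $\psi(d,\mu)\le(1+\alpha)\psi(d',\mu)+8D_{\mathsf H}^2(d,d')/(\alpha\varepsilon)$ for $\alpha\in(0,1]$.*

*(c) $\psi(d,\mu')\le\psi(d,\mu)+\Gamma(d,W(\mu-\mu'))/\varepsilon$ for $W\ge1/\varepsilon$.*

*(d) $|(d-\gamma\mu)_+|\le\psi(d,\mu)/\gamma$ for $0<\gamma\le1/\varepsilon$.*

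**Proof.** Monotonicity and (a) are immediate.

For (b), the map $t\mapsto t^2/\sqrt{\mu+\varepsilon t^2}$ has derivative at most $2t/\sqrt{\mu+\varepsilon t^2}\le2/\sqrt\varepsilon$. Minkowski's inequality gives
$$\sqrt{\psi(d,\mu)}\le\sqrt{\psi(d',\mu)}+2D_{\mathsf H}(d,d')/\sqrt\varepsilon.$$
Square and apply Young's inequality.

For (c), only points with $d>0$ and $\Delta=\mu-\mu'>0$ matter. At such a point,
$$\frac{d^2}{\mu'+\varepsilon d}-\frac{d^2}{\mu+\varepsilon d}\le\frac d\varepsilon\cdot\frac{\Delta}{\Delta+\varepsilon d}\le\frac{\min\{d,W\Delta\}}\varepsilon.$$

For (d), use $(d-\gamma\mu)_+\le d^2/(d+\gamma\mu)\le\gamma^{-1}d^2/(\mu+\varepsilon d)$. ∎

## C Proofs from Section 3

For $y=(h,x,a)$ with $h<H$, let $g(y)=D_{\mathsf H}^2(P_h(\cdot\mid x,a),\widehat P_h(\cdot\mid x,a))$. Set $g=0$ on layer $H$, and let $g_0=D_{\mathsf H}^2(P_0,\widehat P_0)$.

**Proof of Lemma 3.1.** Part (a) follows from (2) by data processing and subadditivity.

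For (b), let $M$ be either of the two models. For any probe $u=(\pi,k)$, consider the pair $(y_\tau,x_{\tau+1})$, replaced by a dummy symbol if $\tau\ge H$. It is a randomized function of the trajectory that does not depend on the model. Given $y_\tau$, its second coordinate follows the transition kernel. Lemma B.2 therefore gives
$$\kappa^{M,u}(g)\le4D_{\mathsf H}^2\big(\widehat M(\pi),M^\star(\pi)\big).\tag{4}$$

By (2), $\kappa^{M,\Lambda}(g)\le4\xi/600$ and $g_0\le\xi/600$. If $u$ is safe or trusted, then $s^{M,u}\le8\kappa^{M,\Lambda}$ for one of the models, so
$$g_0+s^{M,u}(g)\le33\xi/600.\tag{5}$$

Now record states, actions and stopping decisions, padding with dummy symbols after $\tau$. The conditional laws in the two models differ only at $x_1$, and at $x_{h+1}$ when $\tau>h$. By Lemma B.3 and (5), the two laws of this stopped trajectory are within squared Hellinger distance $18\cdot33\xi/600\le\xi$. This proves (b).

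For (c), take the safe probe $u=\mathrm{clip}(\pi,\kappa^\Lambda)$ and split each trajectory law according to whether $\tau=\infty$. The unstopped parts are within $\xi$, as just shown. The other parts contribute at most $|\kappa^u|+|\hat\kappa^u|$. By (b) and Lemma B.1(a), this is at most $3|\kappa^u|+2\xi$. ∎

**Proof of Lemma 3.2.** Write $u=(\pi,k)$. Layer by layer, choose the smallest $k'\ge k$ such that $u'=(\pi,k')$ satisfies $s^{M',u'}\le8\lambda\kappa^{M',\Lambda}$. Then $u'$ is safe or trusted.

Couple the probes using the same uniform random variables. In model $M$, their stopping times differ with probability $|\rho^M|$, where $\rho^M=(k'-k)f^{M,u'}$. Define $\rho^{M'}$ likewise. These functions are obtained from the stopping masses of $u'$ by multiplying by $(k'-k)/k'\in[0,1]$. Lemmas 3.1(b) and B.1(a) thus give
$$|\rho^{M'}|\le2|\rho^M|+2\xi.$$

Where $k'>k$, minimality implies $8\lambda\kappa^{M',\Lambda}<(1-k)f^{M',u'}$. At these points, Lemmas 3.1(a) and B.1(a) give
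$$(1-k)f^{M,u'}\le s^{M,u}\le2\lambda\kappa^{M',\Lambda}+r\le\tfrac14(1-k)f^{M',u'}+r,\qquad|r|\le2\xi.$$
Multiply by $(k'-k)/(1-k)\le1$ and sum to obtain $|\rho^M|\le|\rho^{M'}|/4+2\xi$. The two inequalities imply $|\rho^{M'}|\le12\xi$ and $|\rho^M|\le5\xi$. ∎

## D Proofs from Section 4

Each weight bound below applies to every prefix of a run, since it uses (2) only when an addition is chosen. By induction, on the event of Assumption 2.1, the algorithms stay within their stated episode budgets.

### D.1 Analysis of Sweep

An *envelope* is a function $v:\mathcal Y\to\mathbb R_+$, of mass at most $C$ in each layer, that dominates every true occupancy $d_h^\pi$. One exists whenever $C_\infty^{M^\star}\le C$. It is used only in the analysis.

Let $G=\{\hat\kappa^\Lambda\le32v\}$. Call a probe *$m$-novel* if it is trusted, $|\hat\kappa^u|>m$, and $\hat\kappa^u(G^c)\le4\xi$.

**Lemma D.1.** *Suppose an envelope exists and $\xi\le m/20$.*

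*(a) At most $260HC/m$ probes are $m$-novel at the time they are added.*

*(b) Any $u=\mathrm{clip}^{\widehat M}(\pi,\hat\kappa^\Lambda/8)$ with $|\hat\kappa^u|>m$ is $m$-novel.*

*(c) Sweep$(m)$ ends with $\mathsf{Leak}(\Lambda)\le5m$.*

**Proof.** (a) For an $m$-novel probe, Lemmas 3.1 and B.1(a) give
$$\kappa^u(G)\ge\hat\kappa^u(G)/2-\xi\ge m/2-3\xi,\qquad\kappa^\Lambda\le2\hat\kappa^\Lambda+r,\quad|r|\le2\xi.$$
On $G$ we have $65v-\kappa^\Lambda\ge v-r\ge\kappa^u-r$. Hence
$$\Gamma(\kappa^u,65v-\kappa^\Lambda)\ge m/2-5\xi\ge m/4.$$
By (3), adding $u$ decreases $|(65v-\kappa^\Lambda)_+|$ by at least $m/4$. This potential is at most $65HC$ and never increases.

(b) At a point of $G^c$ with $k>0$, we have $\hat f^u>\hat\kappa^\Lambda/8>4v\ge4f^u$. Thus $\hat\kappa^u>4\kappa^u$ there. Apply Lemmas 3.1(b) and B.1(b).

(c) At termination, every $\pi$ has a probe $u$ with $\hat s^u\le\hat\kappa^\Lambda/8$ and $|\hat\kappa^u|\le2m$. Lemma 3.2 supplies a safe $u'$ with
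$$|\kappa^{u'}|\le|\kappa^u|+12\xi\le4m+14\xi\le5m.$$
The true clip stops no more often than $u'$. ∎

### D.2 Analysis of Fill

For the basic version set $V=0$. For the planner version, assume an envelope $v$ exists and set $V=v(\{b>0\})$.

**Lemma D.2.** *Let $\alpha\in(0,1]$ and $\xi\le\alpha m/100$. Fill returns $\Lambda'$ with*
$$|\Lambda'|\le|\Lambda_0|+\frac{16}m\Big(\big|((1+\alpha)b-\kappa^{\Lambda_0})_+\big|+V\Big).\tag{6}$$
*At termination, every safe probe $u$ satisfies*
$$\Gamma\big(\kappa^u,\ b/(1+\alpha)-\kappa^{\Lambda'}\big)\le3m.\tag{7}$$
*The planner version adds $O(HC/m)$ further probes outside $\Lambda'$.*

**Proof.** In the basic version, Lemmas 3.1 and B.1(c) show that every chosen probe has
$$\Gamma(\kappa^u,(1+\alpha)b-\kappa^{\Lambda'})\ge(m-4\xi/\alpha)/2\ge m/4.$$
Then (3) gives (6).

In the planner version, probes added in step (ii) are $(m/4)$-novel, so Lemma D.1 bounds their number.

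A probe from step (iii) is trusted. It stops in $U$ whenever the trajectory visits $U$ and $u_0$ never stops. Hence $\hat\kappa^u(U)\ge m/4$, and so $\kappa^u(U)\ge m/8-\xi$. On $U$ we have $\kappa^{\Lambda'}\le(1+\alpha)b+r$, with $|r|\le2\xi/\alpha$. Since $U\subseteq\{b>0\}$ and $\kappa^u\le v$,
$$\Gamma\big(\kappa^u,\ (1+\alpha)b+v\mathbf 1_{\{b>0\}}-\kappa^{\Lambda'}\big)\ge\kappa^u(U)-|r|\ge m/16.$$
Again (3) gives (6).

When either version ends, every trusted $u'$ has $\Gamma(\hat\kappa^{u'},b-\hat\kappa^{\Lambda'})\le m$. In the planner version this holds because the gain is at most the probability of visiting $U$.

Given a safe $u$, take the trusted $u'$ from Lemma 3.2. That lemma and Lemma B.1(c) yield
$$\Gamma\Big(\kappa^u,\tfrac b{1+\alpha}-\kappa^{\Lambda'}\Big)\le12\xi+\Gamma\Big(\kappa^{u'},\tfrac b{1+\alpha}-\kappa^{\Lambda'}\Big)\le12\xi+2m+4\xi/\alpha\le3m.\qquad∎$$

### D.3 Analysis of Climb

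**Lemma D.3.** *Under the hypotheses of Theorem 4.2, let $\eta=16HC\varepsilon_0<1$ and $\xi=\eta/3200$. Climb ends with $\mathsf{Leak}(\Lambda)\le\eta$ and $|\Lambda|=O(H^3C/\eta)$.*

**Proof.** We show that the phases at level $\ell$ reduce leakage from at most $\ell$ to at most $\ell/2$. Consider one phase. Let $M_0$ be the estimate at its start, $b$ its target, and $m=\ell/32$. We apply Lemma D.2 with $\alpha=1$.

*Cost.* By Lemma 3.1(c), $D_{\mathsf H}^2(d_h^{M_0,\hat p_h},d_h^{\hat p_h})\le4\ell$. Lemma B.1(a) gives
$$|(2b-\kappa^{\Lambda_0})_+|=2\gamma\sum_h\big|(d_h^{M_0,\hat p_h}-2d_h^{\hat p_h})_+\big|\le16\gamma H\ell.$$
By Lemma D.2, the phase adds weight $O(\gamma H+HC/\ell)=O(H^2C/\ell)$.

*Progress.* Fix $\pi$. Let $u$ and $u^+$ be $\mathrm{clip}(\pi,\kappa^\Lambda)$ before and after the phase. Since $u$ is safe at the start,
$$\kappa^u\le2\kappa^{M_0,u}+r\le2\sum_hd_h^{M_0,\pi}+r,\qquad|r|\le2\xi.$$
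Since $\gamma/4\le1/\varepsilon_0$, Lemma B.4(d) gives
$$|(\kappa^u-b/2)_+|\le2H\cdot4C/\gamma+2\xi=\ell/8+2\xi.$$
The probe $u$ remains safe, so (7) applies and
$$|\kappa^u\wedge\kappa^{\Lambda'}|\ge|\kappa^u\wedge(b/2)|-3m\ge|\kappa^u|-\ell/4.$$

After the phase, $\kappa^\Lambda\ge s^u+\kappa^{\Lambda'}$. Monotonicity of the clip gives $f^{u^+}\ge f^u=s^u+\kappa^u$. Therefore $s^{u^+}\ge s^u+(\kappa^u\wedge\kappa^{\Lambda'})$, and
$$|s^{u^+}|\ge|s^u|+|\kappa^u|-\ell/4.$$

At the start of the level, $|s^u|\ge H(1-\ell)$, and always $|s^u|\le H$. Suppose the stopping probability still exceeds $\ell/2$ after $4H$ phases. Then it did so in every phase, and $|s^u|$ grew by more than $H\ell$, a contradiction.

Summing the weight $O(H^3C/\ell)$ over levels completes the proof. ∎

### D.4 Analysis of Repair

Say that two models are *$\eta$-close* if $D_{\mathsf H}^2(M(\pi),M'(\pi))\le4\eta$ for all $\pi\in\Pi$.

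**Lemma D.4.** *Let $M,M'$ be $\eta$-close, $p\in\Delta(\Pi)$, $\alpha\in(0,1]$, $\lambda\ge1$ and $W\ge1/\varepsilon$. Let $q$ be a finite measure on $\Pi$ with $|q|\ge W$, and let $0\le w\le d_h^{M',q}$. Suppose that*
$$\Gamma\big(d_h^{M',\pi},\ Wd_h^{M,p}/\lambda-w\big)\le m'\qquad\text{for all }\pi\in\Pi.$$
*Then*
$$\Psi^{M'}_{h,\varepsilon}(q/|q|)\le\frac{|q|}W\Big(\lambda(1+\alpha)\Psi^M_{h,\varepsilon}(p)+\frac{32\lambda\eta}{\alpha\varepsilon}+\frac{m'}\varepsilon\Big).$$

**Proof.** Put $d=d_h^{M',\pi}$. Parts (a) and (c) of Lemma B.4 give
$$\psi\big(d,d_h^{M',q}/|q|\big)\le\frac{|q|}W\psi(d,w/W)\le\frac{|q|}W\Big(\lambda\psi(d,d_h^{M,p})+\frac{m'}\varepsilon\Big).$$
Use part (b) to replace $d$ by $d_h^{M,\pi}$, and take the supremum over $\pi$. ∎

**Lemma D.5 (Stability of $L_1$-Coverability).** *If $M,M'$ are $\eta$-close and $\alpha\in(0,1]$, then*
$$\mathsf{Cov}^{M'}_{h,\varepsilon}\le(1+O(\alpha))\,\mathsf{Cov}^M_{h,\varepsilon}+O\big(\eta/(\alpha^2\varepsilon)\big).$$

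**Proof.** Fix $p$, and set $W=1/\varepsilon$, $b=Wd_h^{M,p}/(1+\alpha)$ and $q=Wp$. By Lemma B.1(a), $|(b-d_h^{M',q})_+|\le8W\eta/\alpha$.

While some $\pi$ has $\Gamma(d_h^{M',\pi},b-d_h^{M',q})>\eta/\alpha^2$, increase $q$ by a unit mass at $\pi$. By (3), this happens at most $8\alpha W$ times. Apply Lemma D.4 with $\lambda=1+\alpha$ and take the infimum over $p$. ∎

**Lemma D.6.** *Suppose $\mathsf{Leak}(\Lambda)\le\eta$, $\xi=\eta/3200$ and $\alpha\in(0,1]$. Let $K_h$ be the plug-in value $\Psi^{\widehat M}_{h,\varepsilon}(\hat p)$ in step 1 of Repair. Then*
$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le(1+O(\alpha))K_h+O\big(\eta/(\alpha^2\varepsilon)\big).$$
*Each layer adds weight $O(W)$, or $O(W+HC/\eta)$ with the planner version.*

**Proof.** The estimate $M_0$ used in step 1 is $\eta$-close to $M^\star$ by Lemma 3.1(c). By Lemma B.1(a), the deficit in (6) is at most $8W\eta/\alpha$. The target occupies one layer, so $V\le C\le W\eta$. With $m=\eta/\alpha^2$, (6) gives $|\Lambda'|\le(1+144\alpha)W$.

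For any $\pi$, modify $\mathrm{clip}(\pi,\kappa^\Lambda)$ to stop surely on reaching layer $h$. This probe is safe. Its stopping mass in layer $h$ is dominated by $d_h^\pi$ and has total at least $1-\eta$. Thus (7) gives
$$\Gamma\big(d_h^\pi,\ Wd_h^{M_0,\hat p}/(1+\alpha)^3-\kappa^{\Lambda'}\big)\le3m+\eta\le4m.$$
Apply Lemma D.4 with $(M,M')=(M_0,M^\star)$ and $\lambda=(1+\alpha)^3$. Take $q$ to be the policy marginal of $\Lambda'$, and $w$ the restriction of $\kappa^{\Lambda'}$ to layer $h$. ∎

### D.5 Proofs of the Main Results

**Proof of Theorem 4.1.** Let $\alpha_0=c\alpha$ for a small absolute constant $c$. Set $\eta=\alpha_0^3C\varepsilon$ and $\xi=\eta/3200$. Run Sweep$(\eta/5)$ and then Repair$(C,\varepsilon,\alpha_0,\eta)$, solving each plug-in problem to within $\alpha_0C$ of its infimum.

By Lemma D.1, Sweep achieves leakage at most $\eta$ with weight $O(HC/\eta)$. All later estimates are $\eta$-close to $M^\star$. Lemmas D.5 and D.6, together with $\mathsf{Cov}^{M^\star}_{h,\varepsilon}\le C$, give
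$$\Psi^{M^\star}_{h,\varepsilon}(p_h)\le\mathsf{Cov}^{M^\star}_{h,\varepsilon}+O(\alpha_0C)\le\mathsf{Cov}^{M^\star}_{h,\varepsilon}+\alpha C.$$

Since $W\le2C/\eta$, the total weight is $O(HC/\eta)$. This bounds the number of estimation calls, and the number of episodes is $O(HC\beta/\eta^2)$. ∎

**Proof of Corollary 4.1.** Apply Theorem 4.1 with $\alpha=1$ at scale $\varepsilon'=K\varepsilon/(2C)$, and use (1). ∎

**Proof of Theorem 4.2.** Set $\eta=16HC\varepsilon_0$. If $\eta\ge1$, every mixture has value at most $1/\varepsilon\le16HC\varepsilon_0/\varepsilon$, and no episodes are needed.

Otherwise set $\xi=\eta/3200$. Run Climb, and then Repair with a small constant $\alpha$ and the assumed plug-in covers. By (1), $K_h\le C$. Lemmas D.3 and D.6 give value $2C+O(\eta/\varepsilon)$.

Since $W=O(HC/\eta)$, the total weight is $O(H^3C/\eta)$. The number of episodes is $O(H^3C\beta/\eta^2)=O(H\beta/(C\varepsilon_0^2))$. ∎

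**Proof of Theorem 4.3.** Set $J=\lceil\log_2(4/\zeta)\rceil$ and $\xi=2^{-J}/3200$. For $j=1,\dots,J$, run Sweep$(2^{-j}/5)$ and let $\Lambda_j$ be the resulting design. By Lemma D.1,
$$\mathsf{Leak}(\Lambda_j)\le2^{-j},\qquad|\Lambda_j|=O(HC2^j).$$
This takes $O(HC\beta/\zeta^2)$ episodes.

Next run $n$ episodes from each $\Lambda_j/|\Lambda_j|$ and refit. For the final estimate, Assumption 2.1 and (4) give $g_0\le\beta/n$ and $\kappa^{\Lambda_j}(g)\le4\beta|\Lambda_j|/n$.

*Hybrid processes.* Fix $\pi$. Let $\tau_j$ be the stopping time of $u_j=\mathrm{clip}(\pi,\kappa^{\Lambda_j})$, using independent coins on a common trajectory. Put $\sigma_0=1$ and $\sigma_j=\max\{\sigma_{j-1},\tau_j\}$. Under $M^\star$, $\mathbb P[\sigma_j<\infty]\le2^{-j}$.

Let $Q_j$ be the process that starts from $P_0$ and uses $M^\star$ for transitions out of steps $h<\sigma_j$, and $\widehat M$ for the rest. On trajectories, $Q_0$ is within $\sqrt{g_0}$ of $\widehat M(\pi)$ in total variation. Likewise, $Q_J$ is within $2^{-J}$ of $M^\star(\pi)$.

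The processes $Q_{j-1}$ and $Q_j$ agree through step $\sigma_{j-1}$, and agree entirely if $\sigma_{j-1}=\infty$. Their kernels differ only at steps $\sigma_{j-1}\le h<\sigma_j$. At such a step, $h<\tau_j$, and $Q_j$ has followed $M^\star$ so far.

Apply Lemma B.3 under $Q_j$, conditionally on the history through $\sigma_{j-1}$. Cauchy–Schwarz then gives
$$D_{\mathsf{TV}}(Q_{j-1},Q_j)\le\sqrt{\mathbb P[\sigma_{j-1}<\infty]\cdot18\,s^{u_j}(g)}\le\sqrt{2^{1-j}\cdot72\beta|\Lambda_j|/n}=O\big(\sqrt{HC\beta/n}\big).$$
The total distance is at most $\zeta/4+O(J\sqrt{HC\beta/n})$. This is at most $\zeta$ for some $n=O(J^2HC\beta/\zeta^2)$, which gives the stated episode count.

*Ordinary planning.* If $C\ge|\mathcal A|C^{M^\star}_{\mathsf{push}}$, then $v(h,x',a')=\sup_{x,a}P_{h-1}(x'\mid x,a)$ is an envelope. Replace the search in Sweep as follows. In $\widehat M$, let $\sigma$ be the first $h$ with
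$$\widehat P_{h-1}(x_h\mid x_{h-1},a_{h-1})>\hat\kappa^\Lambda(y_h)/8.$$
Find $\pi$ maximizing $\mathbb P^{\widehat M,\pi}[\sigma<\infty]$ to within $m$. This is reward-driven planning with termination.

Let $u=(\pi,k)$, where $k(y)=\mathbb P^{\widehat M,\pi}[\sigma=h\mid y_h=y,\sigma\ge h]$. By induction on $h$, the probe $u$ and the rule $\sigma$ have the same arriving, stopping and surviving masses in $\widehat M$. Every surviving transition into $y$ has probability at most $\hat\kappa^\Lambda(y)/8$, so $\hat s^u\le\hat\kappa^\Lambda/8$. The proof of Lemma D.1(c) therefore applies unchanged.

A stop outside $G$ requires a transition with $\widehat P_{h-1}>4v\ge4P_{h-1}$. By Lemma B.1(b) and (5),
$$\hat\kappa^u(G^c)\le4\big(g_0+\hat s^u(g)\big)\le4\xi.$$
Thus every added probe is $m$-novel, and Lemma D.1(a) gives the same weight bound. It also bounds the number of oracle calls by $O(HC/\zeta)$. ∎

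## E Proofs from Section 5

**Proof of Theorem 5.1.** Set $m=5\zeta$ and $A=\lfloor(C-1)/(2m)\rfloor$. For small $c$, we have $A\ge2$ and $A\ge C/(8m)$.

*Construction.* The states are contexts $i\in[N]$, absorbing goals $i^+$, and an absorbing sink. An episode starts in each context with probability $m/N$, and otherwise in the sink. The actions are $0,\dots,A-1$.

At context $i$ in layer $h<H$, action $0$ stays at $i$. An action $a\ne0$ *tries* the candidate $(h,a)$. It leads to $i^+$ if $(h,a)=\theta_i$, and otherwise to the sink. The number of candidates $Q=(H-1)(A-1)$ satisfies
$$HC/(32m)\le Q\le HC/m.$$

Let $\mathcal M$ contain all $Q^N$ choices of $(\theta_i)$. Let $\Pi$ contain all Markov policies that play $0$ in the sink. Every model has $C_\infty^M\le1+2mA\le C$.

*Many contexts remain unsolved.* Draw the $\theta_i$ independently and uniformly. Let $\rho_i(\theta)$ be the probability that the learner's output, started at $i$, tries $\theta$. It depends only on the output, and $\sum_\theta\rho_i(\theta)\le1$. Suppose $t\ge8/Q$ and the learner uses $T\le HCN/(256m^2)\le QN/(8m)$ episodes.

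Fix $i$, and couple the run with one in which every try at $i$ fails. In that second run, let $S$ be the set of candidates that are tried at $i$ or have $\rho_i>t$. Then $S$ is independent of $\theta_i$, and
$$\mathbb E|S|\le Tm/N+1/t\le Q/4.$$
If $\theta_i\notin S$, the runs coincide and $\rho_i(\theta_i)\le t$. Hence $\mathbb P[\rho_i(\theta_i)>t]\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $N/2$ contexts have $\rho_i(\theta_i)\le t$. Call these contexts unsolved.

*Part (a).* Take $t=A\varepsilon$. Since $m=5K\varepsilon$ and $K\le12HC$,
$$tQ\ge\frac{\varepsilon HC^2}{256m^2}\ge\frac C{15360\,m}\ge8$$
for small $c$. For each unsolved $i$, some action $a_i$ has $d_H^p(i^+,a_i)\le m\varepsilon/N$. Consider the policy that tries each $\theta_i$ and plays $a_i$ at the goal in layer $H$. It shows that
$$\Psi^{M^\star}_{H,\varepsilon}(p)\ge\frac N2\cdot\frac{(m/N)^2}{2\varepsilon m/N}=\frac m{4\varepsilon}>K.$$

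*Part (b).* Take $t=1/2$, and pay reward one for being at a goal in layer $H$. The optimal value is $m$. The unsolved contexts cost at least $m/4>\zeta$.

In each part, averaging over the prior gives a fixed model on which the failure probability is at least $1/2$. ∎

**Proof of Proposition 5.1.** An episode starts in each lane $i\in[H-1]$ with probability $\varepsilon$, and otherwise in an absorbing sink. It stays in lane $i$ until layer $i$. There, one of the $A$ actions, $\theta_i$, leads to a common absorbing goal, and the others lead to the sink. Let $\mathcal M$ contain all choices of $(\theta_i)$. Policies in $\Pi$ play a fixed action except at lane $i$ in layer $i$.

Use as a cover the single policy that plays every $\theta_i$. In any layer, the contributions to $\Psi$ are bounded as follows.

- The sink contributes at most $2$, since the cover gives it mass at least $1/2$.
- The goal and waiting lanes contribute at most $1$, since the cover dominates every policy there.
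- The active lane contributes at most $\varepsilon/\varepsilon=1$.

Thus $\mathsf{Cov}_\varepsilon^M\le4$.

Draw the $\theta_i$ independently and uniformly. The coupling from the previous proof gives $\mathbb E\rho_i(\theta_i)\le(T+1)/A\le\varepsilon/2$. By Markov's inequality, with probability at least $1/2$, the output reaches the goal with probability at most $(H-1)\varepsilon^2$. The best policy reaches it with probability $(H-1)\varepsilon$. On this event,
$$\Psi^{M^\star}_{H,\varepsilon}(p)\ge\frac{(H-1)^2\varepsilon^2}{2(H-1)\varepsilon^2}=\frac{H-1}2.$$
Averaging over the prior gives the required model. ∎
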